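# Multi-robot estimation with the Gaussian kernel: The exact price of private data and confined sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy measurements $N$ robots need to learn a planar random field with Gaussian kernel, when each robot is responsible for one cell of a partition into convex polygons. For a fixed partition and a vanishing target variance, robots that keep their data private and measure only in their own cells need asymptotically exactly $N$ times as many measurements as robots that pool their data. This loss can be removed without exchanging any data: it suffices that each robot take a vanishing fraction of its measurements outside its cell. We determine the whole trade-off between this fraction and the achievable variance, including an explicit threshold below which outside measurements do not change the leading term. We then apply the results to the client–server and gossip algorithms of Todescato et al. (2017). On runs where regions and centroids converge, a gossiping robot learns its cell asymptotically no faster than a lone robot can learn the entire domain. If this convergence is polynomially fast and the exploration probability is a power of the variance, we obtain the exact rates of both algorithms, and a one-line change makes gossip as efficient as the server. For these algorithms, convergence of the partitions is assumed rather than proved.

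## 1. Introduction

Dividing a territory among robots is the usual way to share a monitoring task. Consider a fleet of boats mapping a pollutant in a lake. Each boat receives one sector, measures the concentration there, and uses the readings to choose where to wait. Since a boat needs the map only in its own sector, it seems harmless to keep both the boat and its data there. We show that, for the Gaussian kernel and at high accuracy, this choice cancels the whole benefit of dividing the estimation work.

Coverage with a known sensory function is classically solved by Lloyd-type iterations (Cortés, Martínez, Karatas, & Bullo, 2004), which also admit a gossip implementation (Bullo, Carli, & Frasca, 2012). For an unknown function, Todescato, Carron, Carli, Pillonetto, and Schenato (2017) combine these iterations with Gaussian regression. Their server-based (SB) algorithm pools all measurements. In their distributed gossip (DG) algorithm, robots exchange only regions and centroids. They give consistency results for both, but no rates. Later works bound the coverage regret (Benevento et al., 2020; Wei, McDonald, & Srivastava, 2021; Zhang, Ma, & Li, 2024) or improve local maps by exchanging summaries of the data (Nabarro, van der Wilk, & Davison, 2026; Papi, Qureshi, Volle, & Kamalapurkar, 2026). To our knowledge, the cost of not sharing data in this setting has not been determined.

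On the estimation side, the variance left by $n$ greedy measurements is usually bounded through the information gain (Srinivas, Krause, Kakade, & Seeger, 2012). For the Gaussian kernel in the plane this gives $O(\log^3 n/n)$ (Wei et al., 2021), and the bound of Iwazaki (2026) saves a factor $(\log\log n)^2$. These bounds still exceed the true order by $\log n$ and cannot separate the two architectures. For priors of finite smoothness, splitting the domain preserves optimal rates (Szabó, Hadji, & van der Vaart, 2023). The Gaussian kernel is known to be less local: its leading eigenvalue decay ignores the size of the domain (Widom, 1964), and nearby observations need not screen off distant ones (Stein, 2011). Sampling outside a target region is also studied by Hübotter et al. (2024).

The closest mathematical work concerns polynomial regression of large degree. Optimal designs approach the equilibrium measure (Kiefer & Studden, 1976; Bloom, Bos, Levenberg, & Waldron, 2010), and the variance at a point depends on the whole support of the design (Máté, Nevai, & Totik, 1991). We borrow this mechanism, in the multivariate form due to Berman, Boucksom, and Witt Nyström (2011), together with the averaging argument of Kiefer and Wolfowitz (1960).

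Our contribution has two parts, both for the Gaussian kernel and convex polygonal cells.

1. For a fixed cell, we find the optimal variance, with its leading constant, when the number of measurements outside the cell is limited. Confinement costs the team exactly a factor $N$. Out of $n$ measurements, $n^{0.99}$ taken outside recover none of this loss, while $n/\log n$ recover all of it.
2. We carry these limits over to SB and DG. The lower bound for DG needs only convergence of regions and centroids. Under polynomially fast convergence and a power-law exploration probability, we obtain exact rates and show that DG with rare excursions matches SB robot by robot.

Section 2 collects the tools and Section 3 sets up the problem. Section 4 treats a fixed partition. Sections 5 and 6 treat the two architectures, Section 7 gives an example, and Section 8 concludes. Proofs are in the Appendix.

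## 2. Preliminaries

A *polygon* is a compact convex polygon in $\mathbb R^2$ with nonempty interior. The domain $X$ is a polygon, $dx$ is Lebesgue measure on $X$, and $\Pi_d$ is the space of polynomials of total degree at most $d$. We write $a\sim b$ when $a/b\to1$.

### 2.1. Nonparametric estimation

The sensory function is a zero-mean Gaussian field with kernel
$$K(x,x')=e^{-\|x-x'\|^2/2\zeta^2}.$$
Measurements have independent Gaussian noise of variance $\sigma^2>0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and let $K_x=K(x,\cdot)$.

A *design* is a finite measure $\xi$ on $X$. Define the operator $A_\xi$ by $\langle f,A_\xi f\rangle=\sigma^{-2}\int f^2d\xi$, and set
$$V_\xi(x)=\langle K_x,(I+A_\xi)^{-1}K_x\rangle=\sup_{f\in\mathcal H\setminus\{0\}}\frac{f(x)^2}{\|f\|^2+\sigma^{-2}\int f^2d\xi}.\tag{1}$$
For $\xi=\sum_j\delta_{x_j}$, this is the usual posterior variance after measuring at the points $x_j$. It decreases when $\xi$ increases.

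For $\nu=\delta_{x_1}+\dots+\delta_{x_r}$, rank-one updates of the determinant give
$$\sum_{j=1}^r\log\left(1+\sigma^{-2}V_{\xi+\delta_{x_1}+\dots+\delta_{x_{j-1}}}(x_j)\right)=\log\det\left(I+(I+A_\xi)^{-1}A_\nu\right).\tag{2}$$
For $\xi=0$ the right side is $O(\log^3r)$, uniformly in the points (Srinivas et al., 2012, Theorem 5).

Suppose that $r\ge2$ successive measurements each maximize the current variance over a set containing $S$. Other measurements may be taken in between. The final variance $V$ then satisfies
$$\max_S V\le C\log^3 r/r,\tag{3}$$
because each term of (2) with $\xi=0$ is at least $\log(1+\sigma^{-2}\max_SV)$.

### 2.2. Growth of polynomials

For a polygon $P$, let
$$g_P(x)=\operatorname{arccosh}\max\{\ell(x):\ \ell\text{ affine},\ |\ell|\le1\text{ on }P\}.$$
The maximum may be restricted to finitely many $\ell$. Hence $g_P$ is continuous, and it vanishes exactly on $P$. The multivariate Chebyshev inequality (Rivlin & Shapiro, 1961; Kroó & Schmidt, 1997) gives
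$$|p(x)|\le e^{d\,g_P(x)}\max_P|p|,\qquad p\in\Pi_d.\tag{4}$$

We also use the Nikolskii inequality $\max_Pp^2\le C_P(d+1)^4\int_Pp^2dx$. Let $\phi$ be continuous on $X$. Applying this inequality on finitely many triangles where $\phi$ is nearly constant yields
$$\max_X p^2e^{-2d\phi}\le e^{o(d)}\int p^2e^{-2d\phi}dx,\qquad p\in\Pi_d.\tag{5}$$

### 2.3. Equilibrium measures

Let $\omega^\phi$ be the pluripotential equilibrium measure of $X\subset\mathbb C^2$ with continuous weight $\phi$. It is a probability measure on $X$ that gives no mass to lines.

For a measure $\rho$, let
$$\beta_{d,\rho}(x)=\sup_{p\in\Pi_d\setminus\{0\}}\frac{p(x)^2}{\int p^2d\rho}.$$
This is the sum of the squares of any $\rho$-orthonormal basis of $\Pi_d$. The following is a special case of Theorem C of Berman et al. (2011).

**Proposition 1 (Berman–Boucksom–Witt Nyström).** *Let $d=d_n\to\infty$, let $\nu_n$ be probability measures on $X$, and put $\rho_n=e^{-2d\phi}\nu_n$. Assume that*
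$$\max_Xp^2e^{-2d\phi}\le e^{o(d)}\int p^2d\rho_n\qquad\text{uniformly over }p\in\Pi_d.$$
*Then $\beta_{d,\rho_n}\rho_n/\dim\Pi_d\to\omega^\phi$ weakly.*

By (5), the hypothesis holds whenever $\nu_n\ge e^{-o(d)}dx$.

We write $\omega=\omega^0$. On the unit square, $\omega$ is the product of two arcsine laws (Bedford & Taylor, 1986). On any polygon it charges every nonempty open subset, since $\beta_{d,dx}$ dominates the corresponding function of an enclosing square.

## 3. Problem formulation

The domain, the kernel, the noise level and $N$ are fixed. The relevant scales are
$$m(n)=\frac{\log n}{\log\log n},\qquad M^*(n)=\frac{\sigma^2m(n)^2}{2n},\qquad n^*(\varepsilon)=\frac{\sigma^2m(1/\varepsilon)^2}{2\varepsilon}.\tag{6}$$

We first consider a fixed cell, that is, a polygon $P\subseteq X$. Let $\mathcal M_P(n,r)$ be the minimum of $\max_PV_\xi$ over all choices of $n$ measurement locations in $X$, at most $r$ of which lie outside $P$. Since the variance depends only on the locations, lower bounds on $\mathcal M_P$ also apply to adaptive sampling.

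We then consider the algorithms of Todescato et al. (2017). At its $k$th iteration, robot $i$ measures at its position and obtains a variance $V_{i,k}$, a region $P_{i,k}$ and an estimated centroid. Put
$$M_{i,k}=\max_{P_{i,k}}V_{i,k}.$$
With probability $F(M_{i,k})$ the robot makes an *estimation move* to a point attaining this maximum. Otherwise it makes a *coverage move* to its estimated centroid.

- In SB, iterations are synchronous, $V_{i,k}=V_k$ is computed from all the data, and regions follow Lloyd updates.
- In DG, $V_{i,k}$ is computed by (1) from the robot's own locations, and regions follow pairwise gossip updates.

Accuracy always refers to these computed variances. Let $n_{i,k}$ be the number of estimation moves of robot $i$ before iteration $k$. Let $n_i(\varepsilon)$ be its value at the first $k$ with $M_{i,k}\le\varepsilon$.

For each polygon $P\subseteq X$, fix an interior point $o$ and write $P^s=X\cap(o+(1+s)(P-o))$ for $s>-1$.

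**Definition 2 (Settling).** Consider a run whose iterations are well defined and whose robots remain in $X$. It *settles* on a partition $(P_1,\dots,P_N)$ into polygons if there are points $c_i\in P_i$ and numbers $s_k\downarrow0$ such that, for all large $k$,
$$P_i^{-s_k}\subseteq P_{i,k}\subseteq P_i^{s_k},$$
and any coverage move of robot $i$ at iteration $k$ ends within $s_k$ of $c_i$. It *settles polynomially* if one can take $s_k=O(k^{-\gamma})$ for some $\gamma>0$.

A run settles whenever its regions converge to such a partition in the Hausdorff metric and its centroids converge to points of their cells. This is the behavior that the coverage updates are meant to produce. We take it as a hypothesis and use nothing else about those updates.

For $F(M)=M^\alpha$ with $\alpha\ge0$, we say that robot $i$ *learns with constant* $\kappa$ if $n_{i,k}\to\infty$ and
$$M_{i,k}\sim\kappa M^*(n_{i,k}),\qquad n_i(\varepsilon)\sim\kappa\,n^*(\varepsilon),\qquad M_{i,k}^{1+\alpha}\sim\frac{\kappa M^*(k)}{(1+\alpha)^3},\tag{7}$$
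as $k\to\infty$ and $\varepsilon\to0$.

## 4. Accuracy limits on a fixed partition

For a polygon $P\subseteq X$ and $t\in[0,\infty]$, define
$$\kappa_P(t)=\omega^{\min(g_P,\,t)}(P),\qquad t_P=\max_Xg_P.\tag{8}$$
The next proposition is our main result.

**Proposition 3 (Value of outside measurements).** *Let $0\le r_n\le n$ be integers such that*
$$\frac{\log(n/r_n)}{2m(n)}\longrightarrow t\in[0,\infty],$$
*with the convention $\log(n/0)=\infty$. Then*
$$\mathcal M_P(n,r_n)\sim\kappa_P(t)\,M^*(n).\tag{9}$$
*This value is attained by $o(n)$ maximum-variance measurements over $X$, followed by maximum-variance measurements over $P$.*

**Proposition 4 (Shape of the trade-off).** *The function $\kappa_P$ is continuous and nondecreasing, and*

1. *$\kappa_P(0)=\omega(P)$;*
2. *$\omega(P)<\omega(\{g_P\le t\})\le\kappa_P(t)<1$ for $0<t<t_P$;*
3. *$\kappa_P(t)=1$ for $t\ge t_P$.*

Thus an outside fraction $e^{-o(m(n))}$ gives the full benefit of unrestricted sampling. A fraction $e^{-2tm(n)}$ with $t>0$ gives strictly less. The benefit disappears exactly at $t=t_P$, and from there on the leading term does not depend on the cell at all.

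**Corollary 5 (Price of confinement).** *Fix a partition of $X$ into $N$ polygons. As $\varepsilon\to0$, the least total number of measurements that brings every robot's variance below $\varepsilon$ on its own cell is asymptotic to*

1. *$n^*(\varepsilon)$, if the data are pooled;*
2. *$N\,n^*(\varepsilon)$, if the data are private and each robot measures only in its cell;*
3. *$n^*(\varepsilon)$, if the data are private and a robot taking $n$ measurements may take $n/\log n$ of them outside its cell.*

The reason can be described informally. At accuracy $1/n$ the field behaves like a polynomial of degree $m(n)$, with about $m(n)^2/2$ unknown coefficients. A polynomial observed only on $P$ can place all its oscillations in $P$, so a confined robot must resolve all these unknowns. Such a polynomial is exponentially large elsewhere. A few outside measurements exclude it, and leave only the share $\omega(P)$ of the unknowns to be resolved in $P$. These shares sum to one over the partition.

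## 5. Server-based algorithm

In SB each robot explores only its own region, but its teammates supply the outside measurements.

**Proposition 6 (Rate of SB).** *Let $F(M)=M^\alpha$ with $\alpha\ge0$. Almost surely on the event that SB settles polynomially on $(P_1,\dots,P_N)$, robot $i$ learns with constant $\omega(P_i)$. In particular, $\sum_in_i(\varepsilon)\sim n^*(\varepsilon)$.*

On these runs, the estimation moves of SB therefore attain the optimum of Corollary 5, for every limit partition and every $\alpha$. The measurements collected near the centroids do not affect the leading term, although for $\alpha>0$ they make up almost all of the data.

## 6. Distributed gossip algorithm

The first result shows that tuning $F$ cannot remove the loss. It requires no rate of convergence for the partition.

**Proposition 7 (Lower bound for DG).** *Let $F$ be arbitrary. On every run of DG that settles, each robot satisfies*
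$$\liminf_{k\to\infty}\frac{M_{i,k}}{M^*(k)}\ge1.$$

By Proposition 3 with $P=X$, a single robot attains $M^*(k)$ on the whole domain.

To remove the loss we introduce *excursions*. Fix in advance which estimation moves will be excursions. Let $r(j)$ be their number among the first $j$ estimation moves, and require
$$r(j)=o(j),\qquad\frac{\log(j/r(j))}{2m(j)}\to t\in[0,\infty].\tag{10}$$
The resulting algorithm, called DG-E, differs from DG only in the target of an estimation move.

> **Algorithm 1 (DG-E: $j$th estimation move of robot $i$)**
>
> 1. **if** $r(j)>r(j-1)$, move to a maximizer of $V_{i,k}$ over $X$;
> 2. **else** move to a maximizer of $V_{i,k}$ over $P_{i,k}$.

No additional message is sent. DG itself is the case $r\equiv0$, $t=\infty$.

**Proposition 8 (Rates of DG and DG-E).** *Let $F(M)=M^\alpha$ with $\alpha\ge0$, and assume (10). Almost surely on the event that the run settles polynomially on $(P_1,\dots,P_N)$, robot $i$ learns with constant $\kappa_{P_i}(t)$. In particular,*
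$$\sum_in_i(\varepsilon)\sim\begin{cases}N\,n^*(\varepsilon)&\text{for DG},\\ n^*(\varepsilon)&\text{for DG-E with }r(j)\sim j/\log j.\end{cases}$$

With this schedule each peer has the constant that it would have under the server on the same limit partition.

A small safety margin removes the need for a polynomial rate in the upper bound. Fix $b>0$. Each robot stores a reference set $R_i$, initially the convex hull of its region. It resets $R_i$ to the current hull whenever the two are at Hausdorff distance greater than $b$. In line 2 it uses $Q_i=X\cap(R_i+[-b,b]^2)$ in place of $P_{i,k}$.

**Proposition 9 (DG-E with a margin).** *Let $F$ be arbitrary and let (10) hold with $t=0$. On every run of this variant that settles and has $n_{i,k}\to\infty$,*
$$\limsup_{k\to\infty}\frac{M_{i,k}}{M^*(n_{i,k})}\le\omega\big(P_i+[-2b,2b]^2\big).$$

For a given cell, the right side tends to $\omega(P_i)$ as $b\to0$. When $F\equiv1$ we have $n_{i,k}=k-1$, so the bound compares directly with Proposition 7.

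## 7. An example

Let $X=[0,1]^2$ be divided into $N=L^2$ equal squares, with $L\ge2$, and let $P=[0,1/L]^2$. Then $t_P=\operatorname{arccosh}(2L-1)$, and Proposition 4 gives
$$\kappa_P(t)\ge\left(\frac2\pi\arcsin\frac{\cosh(t/2)}{\sqrt L}\right)^2,\qquad0\le t\le t_P,$$
with equality at both ends.

For $N=4$ every cell has $\omega(P)=1/4$. Excursions divide each robot's number of estimation moves by four. By (7), they also divide by four the number of iterations needed to reach a given accuracy. An outside fraction below $(17+12\sqrt2)^{-m(n)}$ gives no gain at leading order.

For large $N$ the saving is uneven. The team saves a factor $N$ in total, but a corner robot saves only about $\pi^2\sqrt N/4$, with or without a server.

## 8. Conclusions

For the Gaussian kernel and a fixed polygonal partition, private data combined with confined sampling cost exactly a factor $N$ in the high-accuracy limit. Private data alone cost nothing at leading order, and the transition between the two regimes is given by $\kappa_P$. The same constants govern SB, DG and DG-E with power-law exploration on runs that settle polynomially.

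The results are asymptotic on a doubly logarithmic scale, and we make no claim about the size of the gain for moderate samples. Finite-sample bounds, and conditions that guarantee settling when the centroids are learned, remain open.

## Appendix

Throughout, $m=m(n)$ and $D=m^2/2$, so that $M^*(n)=\sigma^2D/n$. The parameter $n$ may run through any sequence tending to infinity. The letter $C$ denotes constants independent of $n$. Powers of $\log n$ are $e^{o(m)}$, and $C^m=n^{o(1)}$. All weights $\phi$ are continuous and nonnegative.

### A.1. Auxiliary results

Let $d_\pm=\lfloor(1\pm(\log\log n)^{-1/2})m\rfloor$, so that $\dim\Pi_{d_\pm}\sim D$. Stirling's formula gives
$$\log d_\pm!=\log n\pm(1+o(1))\,m\sqrt{\log\log n}.$$
Hence, for every $C$,
$$C^md_-!/n\to0,\qquad C^mn/d_+!\to0.\tag{A.1}$$

By the reproducing property, the $j$th derivative of $f\in\mathcal H$ in a unit direction has square at most $(2j-1)!!\,\zeta^{-2j}\|f\|^2$, and $(2j-1)!!\le2^jj!$. If $p$ is the Taylor polynomial of $f$ of degree $d$ at a point $c$, it follows that
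$$|f(x)-p(x)|^2\le\frac{(2\|x-c\|^2/\zeta^2)^{d+1}}{(d+1)!}\|f\|^2.\tag{A.2}$$
For $d=d_+$ and $c,x\in X$, this is at most $\tau\|f\|^2$, where $\tau=\tau_n$ satisfies $C^mn\tau\to0$ for every $C$.

Normalize $f$ so that the denominator in (1) equals one. Then $\|f\|\le1$ and $|f|\le\sqrt{V_\xi}$. Applying (4) to its Taylor polynomial gives, for every design $\xi$ and polygon $S\subseteq X$,
$$\sqrt{V_\xi(x)}\le e^{d_+g_S(x)}\left(\max_S\sqrt{V_\xi}+2\sqrt\tau\right),\qquad x\in X.\tag{A.3}$$
An affine function bounded by one in modulus on $P^{-s}$ is at most $1+4s/(1-s)$ on $P^s$. Therefore
$$g_P\le g_{P^{-s}}=O(\sqrt s)\quad\text{on }P^s,\qquad s\downarrow0.\tag{A.4}$$

Let $w(x)=e^{-\|x\|^2/2\zeta^2}$. The functions $w(x)x^a/(\zeta^{|a|}\sqrt{a!})$, indexed by multi-indices $a$, form an orthonormal basis of $\mathcal H$ (Steinwart, Hush, & Scovel, 2006). The coefficients of $p\in\Pi_d$ are at most $C^{d+1}\max_X|p|$, as one sees by expanding $p$ in Chebyshev polynomials of a square inside $X$. Thus
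$$\|wp\|^2\le C^{d+1}d!\,\max_Xp^2,\qquad p\in\Pi_d.\tag{A.5}$$

Call a possibly infinite measure $\chi$ on $X$ *negligible* if $\int f^2d\chi\le C\|f\|^2$ on some subspace $\mathcal H_\chi$ of finite codimension. Finite measures are negligible, and so are finite sums of negligible measures.

On a polynomially settling run, the counting measure of the initial positions and all coverage targets is negligible. Indeed, choose $d$ with $2\gamma(d+1)>1$ and take the functions whose Taylor polynomials of degree $d$ vanish at every $c_i$. For these functions, (A.2) is summable over the targets.

Below, $\chi_n$ denotes any sequence of finite measures dominated by one negligible measure $\chi$.

**Lemma A.1.** *Suppose that*
$$\int e^{2m\phi}d\xi_n\le ne^{o(m)}\tag{A.6}$$
*and $\xi_n\ge ne^{-o(m)}e^{-2m\phi}dx$. Then $V_{\xi_n+\chi_n}\,\xi_n/(\sigma^2D)\to\omega^\phi$ weakly.*

*Proof.* Put $d=d_-$, $\rho=w^2\xi_n$ and $\beta=\beta_{d,\rho}$. Since $d=m+o(m)$, the probability measure proportional to $e^{2d\phi}\rho$ dominates $e^{-o(d)}dx$. The measure $\beta\rho$ is unchanged when $\rho$ is rescaled, so Proposition 1 gives $\beta\rho/D\to\omega^\phi$.

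Define $\beta'$ like $\beta$, but using only the subspace $\Pi'=\{p\in\Pi_d:wp\in\mathcal H_\chi\}$. Then $\beta'\le\beta$ and
$$\int(\beta-\beta')d\rho=\dim\Pi_d-\dim\Pi'=O(1).$$
Hence $\beta'\rho/D\to\omega^\phi$ as well.

For $p\in\Pi'$, (A.5) and the lower bound on $\xi_n$ give
$$\|wp\|^2+\sigma^{-2}\!\int(wp)^2d\chi_n\le C^md!\max_Xp^2,\qquad\int p^2d\rho\ge nC^{-m}\max_Xp^2.$$
Using $f=wp$ in (1), together with (A.1), we obtain the inequality of measures
$$\sigma^{-2}V_{\xi_n+\chi_n}\,\xi_n\ge(1-o(1))\,\beta'\rho.\tag{A.7}$$

The total mass on the left is at most $\operatorname{tr}[A(I+A)^{-1}]$, where $A=A_{\xi_n}$. This operator is bounded above by both $I$ and $A$. Let $\mathcal H_0$ consist of the functions whose Taylor polynomial of degree $d_+$ vanishes at a fixed point of $X$. By (A.2), the squares of an orthonormal basis of $\mathcal H_0$ sum to at most $\tau$ on $X$. Taking the trace separately on $\mathcal H_0^\perp$ and on $\mathcal H_0$ gives
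$$\operatorname{tr}[A(I+A)^{-1}]\le\dim\Pi_{d_+}+\sigma^{-2}\tau\,\xi_n(X)=(1+o(1))D.$$
The two sides of (A.7) therefore differ by a nonnegative measure of mass $o(D)$. ∎

**Lemma A.2 (Lower bound).** *If (A.6) holds and $S\subseteq X$ is a polygon, then*
$$(\xi_n(S)+o(n))\max_SV_{\xi_n+\chi_n}\ge(\omega^\phi(S)-o(1))\,\sigma^2D.$$

*Proof.* Add $(n/m)e^{-2m\phi}dx$ to $\xi_n$. This lowers the variance, adds mass $o(n)$, and makes Lemma A.1 applicable. Integrate its conclusion over $S$, whose boundary is $\omega^\phi$-null. ∎

**Lemma A.3 (Greedy sampling).** *Fix $P$ and $t\in[0,\infty]$, and let $0\le s=s(n)=o(m^{-2})$. For each $n$, let $\xi_0,\dots,\xi_n$ be designs with $\xi_{j+1}\ge\xi_j+\delta_{x_j}$, where $x_j$ maximizes $V_j=V_{\xi_j}$ over a set between $P^{-s}$ and $P^s$. If $t<\infty$, assume also that $\max_XV_0\le e^{2tm+o(m)}/n$. Then*
$$\max_{P^s}V_n\le(\kappa_P(t)+o(1))M^*(n).$$

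*Proof.* Put $\phi=\min(g_P,t)$ and $M_j=\max_{P^s}V_j$. Fix $0<\eta<1/4$, and set
$$a=\lceil\eta n\rceil,\qquad R=(\kappa_P(t)+\eta)D.$$

*Step 1: a coarse bound.* By (A.3) and (A.4), uniformly in $j$,
$$\sqrt{M_j}\le(1+o(1))\left(\max_{P^{-s}}\sqrt{V_j}+2\sqrt\tau\right).\tag{A.8}$$
Together with (3), this gives $M_a=O(\log^3n/n)$. Now use (A.3) with $S=P$, and the assumption on $V_0$ when $t<\infty$. We obtain
$$V_a\le\frac un\,e^{2m\phi}\quad\text{on }X,\qquad\text{for some }1\le u=e^{o(m)}.\tag{A.9}$$

*Step 2: the later measurements have effective rank at most $R$.* Let $q=q(n)$ be any index with $a\le q<n$. Put
$$G=I+A_{\xi_q},\qquad\nu=\sum_{j=q}^{n-1}\delta_{x_j},\qquad\xi'=\frac{\sigma^2n}{u|X|}e^{-2m\phi}dx,\qquad\xi''=\xi'+2m\nu,$$
where $|X|$ is the area of $X$. Since $f(x)^2\le V_q(x)\langle f,Gf\rangle$, (A.9) implies $A_{\xi'}\preceq G$. Hence
$$I+A_{\xi''}\preceq2(G+mA_\nu).$$
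By (A.4), $m\phi=o(1)$ on the support of $\nu$. Thus $\xi''$ satisfies the hypotheses of Lemma A.1.

Let $z_l$ be the positive eigenvalues of $G^{-1/2}A_\nu G^{-1/2}$, and put $\theta_l=mz_l/(1+mz_l)$. For large $n$,
$$\Theta:=\sum_l\theta_l=\operatorname{tr}\left[mA_\nu(G+mA_\nu)^{-1}\right]\le\sigma^{-2}\int_{P^s}V_{\xi''}\,d\xi''\le R.$$
The last inequality follows from Lemma A.1, because $\omega^\phi(P^\epsilon)\downarrow\kappa_P(t)$ as $\epsilon\downarrow0$.

Since $(1-\theta_l)\log(1+z_l)\le\theta_l/m$, we have
$$\log(1+z_l)\le\theta_l\log(1+z_l/\theta_l)+\theta_l/m.$$
Also, $\sum_lz_l=\sigma^{-2}\int V_q\,d\nu\le(n-q)M_q/\sigma^2$. Apply (2), Jensen's inequality with weights $\theta_l/\Theta$, and the monotonicity of $\Theta\log(1+y/\Theta)$ in $\Theta$. Additional measurements only lower the left side of (2), so
$$\sum_{j=q}^{n-1}\log\left(1+\frac{V_j(x_j)}{\sigma^2}\right)\le R\log\left(1+\frac{(n-q)M_q}{\sigma^2R}\right)+\frac Rm.\tag{A.10}$$

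*Step 3: the sharp constant.* The numbers $v_j=M_j/(\sigma^2R)$ are positive and nonincreasing. Let $q$ be the largest index in $[a,n]$ with
$$1/v_q\ge(1-\eta)(q-a).$$
It exists because $a$ qualifies. We claim that $q\ge(1-\eta)n$ for large $n$.

Suppose otherwise, along a subsequence. Maximality of $q$ gives $v_n>1/n$ and
$$v_j\ge\frac{v_q}{1+(1-\eta)(j-q)v_q},\qquad q\le j\le n.$$
Put $h=(n-q)v_q$, so that $h\ge\eta$. Comparing the sum with an integral gives
$$\sum_{j=q}^{n-1}v_j\ge\frac{\log(1+(1-\eta)h)}{1-\eta}.$$
For these $j$ we have $\sigma^2R/n\le M_j\le M_a$. Hence $\tau=o(M_j)$ and $M_j=o(1)$ uniformly, and (A.8) gives $V_j(x_j)\ge(1-o(1))M_j$. Dividing (A.10) by $R$, we find
$$(1-o(1))\frac{\log(1+(1-\eta)h)}{1-\eta}\le\log(1+h)+\frac1m.$$
This is impossible. Indeed, the ratio
$$\frac{\log(1+(1-\eta)h)}{(1-\eta)\log(1+h)}$$
exceeds one by strict concavity and tends to $1/(1-\eta)$ as $h\to\infty$. It is therefore bounded away from one on $[\eta,\infty)$.

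The claim yields $1/v_n\ge1/v_q\ge(1-\eta)((1-2\eta)n-1)$. Letting $n\to\infty$ and then $\eta\to0$ proves the lemma. ∎

### A.2. Proof of Proposition 3

Let $\phi=\min(g_P,t)$. Any admissible designs satisfy
$$\int e^{2m\phi}d\xi_n\le n+r_ne^{2m\min(t,t_P)}\le ne^{o(m)}.$$
Lemma A.2 with $S=P$ gives the lower bound.

For $t=\infty$, the upper bound is Lemma A.3 with $s=0$ and $\xi_0=0$. For $t<\infty$, first take $r'=\min(r_n,\lfloor n/m\rfloor)$ greedy measurements over $X$. By (3), they leave a variance of at most $e^{2tm+o(m)}/n$. Then apply Lemma A.3 to the remaining $n-r'\sim n$ measurements, taken greedily over $P$. ∎

### A.3. Proof of Proposition 4 and Corollary 5

Statement 1 follows from the definition. Put $\phi=\min(g_P,t)$, $E=X\cap\{g_P>t\}$ and $Z=P\cup\overline E$. The set $Z$ is a finite union of polygons.

By (4), the maximum of $|p|e^{-d\phi}$ over $X$ is attained on $Z$. The Nikolskii inequality then shows that normalized Lebesgue measure on $Z$ satisfies the hypothesis of Proposition 1. Hence $\omega^\phi$ is supported on $Z$, and
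$$\kappa_P(t)=1-\omega^\phi(E).$$
For $t\ge t_P$ the set $E$ is empty, which proves statement 3.

Now let $0<t<t_P$. The measure $\rho=e^{-2d\phi}dx$ dominates $e^{-2dt}dx$ and agrees with it on $E$. Therefore $\beta_{d,\rho}\,\rho\le\beta_{d,dx}\,dx$ on $E$. The boundary of $E$ lies in finitely many lines, so Proposition 1 gives $\omega^\phi(E)\le\omega(E)$. Thus $\kappa_P(t)\ge\omega(\{g_P\le t\})$. This exceeds $\omega(P)$, because $\omega$ charges the nonempty relatively open set $X\cap\{0<g_P<t\}$.

To prove $\kappa_P(t)<1$, choose $t'>t$, a square $Y\subset E$, and an affine $\ell$ such that $|\ell|\le1$ on $P$ and $\ell\ge\cosh t'$ on $Y$. Fix $0<\theta<1$, put $d'=\lfloor\theta d\rfloor$, and now let $\rho=e^{-2d\phi}dx|_Z$. Consider the subspace of polynomials
$$p=T_{d-d'}(\ell)\,\tilde p,\qquad\tilde p\in\Pi_{d'},$$
where $T_j$ is the Chebyshev polynomial. By (4) and the Nikolskii inequality on $Y$,
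$$\int_Pp^2d\rho\le C^{d'+1}\int_Y\tilde p^2dx.$$
On the other hand,
$$\int p^2d\rho\ge\tfrac14e^{2(d-d')t'-2dt}\int_Y\tilde p^2dx.$$
For small $\theta$, the ratio of the two left sides tends to zero uniformly on this subspace. Completing an orthonormal basis of the subspace to one of $\Pi_d$ gives
$$\int_P\beta_{d,\rho}\,d\rho\le\dim\Pi_d-(1-o(1))\dim\Pi_{d'}.$$
Hence $\kappa_P(t)\le1-\theta^2$.

Monotonicity follows from Proposition 3, since $\mathcal M_P(n,r)$ is nonincreasing in $r$. For continuity, let $t_j\to t<\infty$. Choose $n_j\uparrow\infty$ so fast that $\mathcal M_P(n_j,\lceil n_je^{-2t_jm(n_j)}\rceil)/M^*(n_j)$ is within $1/j$ of $\kappa_P(t_j)$. By Proposition 3 these ratios tend to $\kappa_P(t)$.

For Corollary 5, note that a positive sequence asymptotic to $\kappa M^*(n)$ first falls below $\varepsilon$ at an index asymptotic to $\kappa n^*(\varepsilon)$. Apply Proposition 3 to $X$ in the first case, to each cell with $t=\infty$ in the second, and to each cell with $t=0$ in the third. Finally, $\sum_i\omega(P_i)=1$ because $\omega$ gives no mass to lines. ∎

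### A.4. Proof of Proposition 6

We first show, for any of the algorithms, that $n_{i,k}\to\infty$ and the first relation in (7) imply the other two almost surely.

The second relation follows by inversion, since $n_{i,k}$ has increments of at most one. For the third, put $\Sigma_k=\sum_{l<k}M_{i,l}^\alpha$. By Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Theorem 12.15), almost surely either $n_{i,k}$ and $\Sigma_k$ are both bounded, or $n_{i,k}\sim\Sigma_k\to\infty$. In the latter case $\Sigma_{k+1}-\Sigma_k\sim(\kappa M^*(\Sigma_k))^\alpha$. As $m$ is slowly varying, for a fixed large $y_0$ we get
$$k\sim\int_{y_0}^{\Sigma_k}(\kappa M^*(y))^{-\alpha}dy\sim\frac{\Sigma_kM_{i,k}^{-\alpha}}{1+\alpha}.$$
In particular $m(\Sigma_k)\sim m(k)/(1+\alpha)$. Substituting into $\Sigma_kM_{i,k}\sim\kappa\sigma^2m(\Sigma_k)^2/2$ proves the third relation.

Next we show that the robots of SB explore at comparable rates. Put $\bar n=k^{1/(1+\alpha)}$, and let $\Lambda$ denote factors bounded by a power of $\log k$. Realize the random decisions through independent uniform variables: robot $j$ makes an estimation move at iteration $l$ when $U_{j,l}\le M_{j,l}^\alpha$.

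By the Chernoff bound and the Borel–Cantelli lemma, almost surely, for every $j$ and all large $k$, at least $\bar n/4$ indices $l\in[k/2,k)$ satisfy $U_{j,l}\le\bar n^{-\alpha}$.

Let $s=s_{\lceil k/2\rceil}$. If $\max_{P_j^{-s}}V_k\ge1/\bar n$, then $M_{j,l}\ge1/\bar n$ throughout this range. All the indices above are then estimation moves, and (3) applies. In either case $\max_{P_j^{-s}}V_k\le\Lambda/\bar n$. By (A.3) and (A.4) with $n=\bar n$, this bound extends to $P_j$. Hence
$$\max_XV_k\le\Lambda/\bar n.\tag{A.11}$$
Lévy's lemma now gives $n_{j,k}\le\Lambda\bar n$ for every $j$.

Let $\xi$ count the estimation targets of all robots before iteration $k$. The remaining data are dominated by a negligible measure. Lemma A.2 with $\phi=0$, $n=\bar n$ and $S=P_j^{-1/2}$ gives $M_{j,k}\ge1/(\Lambda\bar n)$. A second use of Lévy's lemma yields
$$\bar n/\Lambda\le n_{j,k}\le\Lambda\bar n.\tag{A.12}$$

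Now put $n=n_{i,k}$ and fix $0<\epsilon<1$. By (A.12), $\xi(X)\le ne^{o(m)}$. The regions of the other robots eventually avoid $P_i^{-\epsilon}$, so $\xi(P_i^{-\epsilon})\le n+O(1)$. Lemma A.2 gives
$$\liminf_k M_{i,k}/M^*(n)\ge\omega(P_i^{-\epsilon}).$$

After the first $\lceil\epsilon n\rceil$ estimation moves of robot $i$, (A.11) and (A.12) bound the variance on $X$ by $e^{o(m)}/n$. Its remaining moves occur at iterations beyond $\epsilon n$, where the margin is $O(n^{-\gamma})$. Lemma A.3 with $t=0$, applied to these moves, gives
$$\limsup_k M_{i,k}/M^*(n)\le\omega(P_i)/(1-\epsilon).$$
Letting $\epsilon\to0$ completes the proof. ∎

### A.5. Proof of Propositions 7–9

*Proposition 7.* Let $n=k$ and $\phi=g_{P_i}$, and let $\xi$ count all the locations of robot $i$. Along a settling run, $\phi$ tends to zero at these locations. Thus, for every $\epsilon>0$,
$$\int e^{2m\phi}d\xi\le ne^{2\epsilon m}+O(C^m).$$
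This proves (A.6). Apply Lemma A.2 with $S=P_i^{-\epsilon}$, which is eventually contained in $P_{i,k}$. As $\epsilon\to0$, $\omega^\phi(S)$ tends to $\kappa_{P_i}(\infty)=1$.

*Proposition 8.* Suppose first that $n_{i,k}$ stays bounded. Then all the locations of robot $i$ form a negligible measure $\chi$. A nonzero $f\in\mathcal H_\chi$ is analytic, so it is nonzero at some interior point of $P_i$. Using $f$ in (1) gives $\liminf_kM_{i,k}>0$. By Lévy's lemma this happens with probability zero. Hence $n=n_{i,k}\to\infty$ almost surely on the stated event.

Put $\phi=\min(g_{P_i},t)$, and let $\xi$ count the robot's estimation targets. As in the preceding proof, the ordinary targets contribute at most $ne^{o(m)}$ to $\int e^{2m\phi}d\xi$. By (10), the excursions contribute at most
$$r(n)\,e^{2m\min(t,\,t_{P_i})}\le ne^{o(m)}.$$
The other data are dominated by a negligible measure. Lemma A.2 with $S=P_i^{-\epsilon}$, followed by $\epsilon\to0$, gives the lower bound $\kappa_{P_i}(t)$.

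For the upper bound, fix $0<\epsilon<1$. If $t<\infty$, the first $\lceil\epsilon n\rceil$ estimation moves include at least $ne^{-2tm-o(m)}$ excursions. By (3), they leave a variance of at most $e^{2tm+o(m)}/n$ on $X$. For every $t$, there follow $(1-\epsilon-o(1))n$ ordinary estimation moves with margin $O(n^{-\gamma})$. Lemma A.3 gives the upper bound $\kappa_{P_i}(t)/(1-\epsilon)$.

Letting $\epsilon\to0$ proves the first relation in (7), and the others follow as in Section A.4. The two sums follow from Proposition 4.

*Proposition 9.* The convex hulls of the regions converge to $P_i$. They are eventually within $b$ of one another, so only finitely many resets occur. From then on $Q_i$ is a fixed polygon, and
$$P_{i,k}\subseteq Q_i\subseteq P_i+[-2b,2b]^2.$$
Repeat the preceding upper bound with $P=Q_i$, $s=0$ and $t=0$. Lemma A.3 allows arbitrary additional measurements, so no condition on the coverage targets is needed. The resulting constant is $\omega(Q_i)$. ∎
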